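# Nonmonotone Levenberg–Marquardt Methods and the Evaluation Complexity of Square Holomorphic Systems with a Bounded Level Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonmonotone Levenberg–Marquardt method of Wu et al. (2021) is globally convergent in the sense of stationarity, which does not guarantee a root. We determine, up to logarithmic factors, how many function and Jacobian evaluations are needed to make the residual itself at most $\varepsilon$. We treat holomorphic systems of $n$ equations in $n$ unknowns that are bounded by $M$ on a ball around the starting point. We assume that a level set through the starting point, taken a fixed factor above the initial residual, stays in the concentric ball of half the radius. In exact arithmetic, the deterministic complexity is of order $\min\{n,(M/\varepsilon)^2\}$, up to a power of $\log(M/\varepsilon)$. No error bound or nonsingularity is assumed. A simple nonmonotone Levenberg–Marquardt method attains the dimension-free bound $O((M/\varepsilon)^2)$. In high dimension this bound is optimal up to a constant, even among randomized algorithms.

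## 1. Introduction

Let $F$ be a holomorphic map from a ball of $\mathbb C^n$ into $\mathbb C^n$, with Jacobian $J$. We wish to solve

$$F(x)=0. \tag{1}$$

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $*$ is the conjugate transpose, $B(x,r)$ is an open ball, $F_k=F(x_k)$ and $J_k=J(x_k)$. The Levenberg–Marquardt (LM) method [1, 2] takes the step

$$d_k=-(J_k^*J_k+\lambda_kI)^{-1}J_k^*F_k. \tag{2}$$

For real systems, much work concerns the choice of $\lambda_k$. Yamashita and Fukushima [3] and Fan and Yuan [4] used powers of $\|F_k\|$ and obtained quadratic convergence under a local error bound. Amini et al. [5] modified the parameter to cope with distant starting points. Wu et al. [6] combined $\|F_k\|$ with $\|J_k^TF_k\|$ and, like [5], accepted steps by a nonmonotone rule derived from [7].

The global theorem of [6] gives $\liminf\|J_k^TF_k\|=0$, and its local theorem applies only near a root. This leaves open whether a root can be reached from a distant point, and at what cost. The complexity bound of Ueda and Yamashita [8] also concerns stationarity. Bounds for the residual have been obtained under uniform nondegeneracy or Polyak–Łojasiewicz conditions [9, 10], which exclude stationary points that are not roots. Some structure is unavoidable: for real Lipschitz maps the cost is exponential in the dimension even when a root must exist [11].

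In the complex case, the closest earlier work includes the global Newton methods of Hirsch and Smale [12] and the analysis of path lifting in one variable by Kim et al. [13]. For polynomial systems, the bounds in [14–16] are average, smoothed, or dependent on a condition number.

We give worst-case bounds. Suppose that $\|F\|\le M$ on $B(x_0,2R)$ and that the component of $x_0$ in $\{\|F\|\le(1+\kappa)\|F_0\|\}$ lies in $B(x_0,R)$, where $\kappa\in(0,1]$ is fixed. One *evaluation* returns $F(x)$ and $J(x)$ at one point. Arithmetic is exact, and $M,R,\kappa$ are known. Put $h=M/\varepsilon$. Let $\mathcal N(n,h)$ be the least number of evaluations with which a deterministic algorithm finds a point with $\|F(x)\|\le\varepsilon$ for every such $F$. We prove, for $n\ge4$ and $h\ge500$, that

$$c\min\{n,\,h^2\}\le\mathcal N(n,h)\le C_\kappa\min\{n\log^7h,\;h^2\}, \tag{3}$$

where $c>0$ is absolute and $C_\kappa$ depends only on $\kappa$. For sufficiently large $n$, the lower bound $ch^2$ holds for randomized algorithms too.

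The dimension-free method is nonmonotone because it replaces the merit function $\|F(x)\|^2$ by

$$\psi(x)=\|F(x)\|^2-4\sigma^2\|x-x_0\|^2 \tag{4}$$

with a small $\sigma>0$. When $J_k$ is well conditioned, the step (2) decreases $\psi$. Otherwise one of four complex rotations of an approximate null vector does.

Several ingredients have earlier sources.

- Subtracting $\|x\|^2$ is the classical device for proving maximum principles. Its growth along nearly null directions is used algorithmically in [17, 18].
- Our second algorithm combines path lifting with potential reduction [19] and with Hartogs' observation that minus the logarithm of a radius of convergence is subharmonic.
- The lower bounds use resisting oracles and chains [20, 21], together with an information recursion in the spirit of [22].

Section 2 gives the dimension-free method, and Section 3 treats its local convergence. Section 4 gives the method whose cost is nearly linear in $n$. Section 5 proves the lower bounds, and Section 6 concludes.

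## 2. The Nonmonotone Algorithm and Global Convergence

We first state the hypothesis and the algorithm, and then analyze its two kinds of step.

**Assumption 1.** A point $x_0$ and numbers $R>0$ and $\kappa\in(0,1]$ are given such that:

(a) $F:B(x_0,2R)\to\mathbb C^n$ is holomorphic.

(b) The connected component $\mathcal L$ of $x_0$ in $\{x:\|F(x)\|\le(1+\kappa)\|F_0\|\}$ is contained in $B(x_0,R)$.

We write $L>0$ for a Lipschitz constant of $J$ on $B(x_0,3R/2)$. If $\|F\|\le M$ on $B(x_0,2R)$, two applications of Cauchy's estimate allow

$$L=16M/R^2. \tag{5}$$

Every entire map with $\|F(x)\|\to\infty$ as $\|x\|\to\infty$ satisfies Assumption 1 at every $x_0$, for some $R$. Examples are the two Broyden problems, the discrete boundary value problem and the discrete integral equation tested in [6], whose leading homogeneous parts vanish only at the origin. Their singular modifications in [6] change only affine terms, so they are covered too. The root obtained for a real system may be nonreal.

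**Algorithm 1** (a nonmonotone LM algorithm).

*Input:* $x_0,L,R,\kappa$ and $\varepsilon\ge0$. Set $\theta=\sqrt\kappa/64$, $\tau=\|F_0\|$ and $k=0$.

*Step 1.* If $\|F_k\|\le\varepsilon$, stop. If $\|F_k\|\le\tau/2$, reset $\tau=\|F_k\|$. Put

$$\sigma=\theta\tau/R,\qquad \mu=\max\{L,2\tau/R^2\},\qquad \Delta=\sigma/\mu,$$

and define $\psi$ by (4).

*Step 2.* If $\sigma_{\min}(J_k)\ge\sigma$, compute $d_k$ from (2) with $\lambda_k=\mu\|F_k\|$.

*Step 3.* Otherwise, take a unit vector $v$ with $\|J_kv\|\le\sigma$. Choose $d_k\in\{\pm\Delta v,\pm i\Delta v\}$ to minimize $\psi(x_k+d_k)$.

*Step 4.* Set $x_{k+1}=x_k+d_k$, increase $k$ by one, and return to Step 1.

An iteration uses at most four evaluations. In the next two lemmas we suppose that

$$x_k\in B(x_0,R),\qquad \tau/2<\|F_k\|\le2\tau. \tag{6}$$

The definitions then give

$$\|F_k\|\le\mu R^2,\qquad \sigma^2\le\tfrac12\theta^2\mu\tau\le\theta^2\mu\|F_k\|,\qquad \Delta\le R/4. \tag{7}$$

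**Lemma 1.** *Let Assumption 1(a) and (6) hold, and let $d_k$ come from Step 2. Then $\|F\|\le\|F_k\|$ on $[x_k,x_{k+1}]$, and*

$$\psi(x_{k+1})\le\psi(x_k)-\sigma^4/\mu^2. \tag{8}$$

*Proof.* We drop the index $k$. Since $J$ is square, $H=JJ^*\succeq\sigma^2I$. We have $d=-J^*(H+\lambda I)^{-1}F$, and hence

$$D:=\|Jd\|^2+\lambda\|d\|^2=F^*H(H+\lambda I)^{-1}F,\qquad \|d\|^2=F^*H(H+\lambda I)^{-2}F.$$

It follows that

$$D\ge\frac{\sigma^2\|F\|^2}{\sigma^2+\lambda},\qquad D\ge(\sigma^2+\lambda)\|d\|^2,\qquad D\ge\sigma\|F\|\,\|d\|, \tag{9}$$

where the third inequality is the geometric mean of the first two. Also $\|d\|\le\|F\|/(2\sqrt\lambda)\le R/2$, so the segment lies in $B(x_0,3R/2)$.

By (2), $\|F+Jd\|^2=\|F\|^2-D-\lambda\|d\|^2$. Therefore

$$\|F+Jd\|\le\|F\|-\frac{D}{2\|F\|}-\frac\mu2\|d\|^2.$$

Since $\mu\ge L$, for $0\le s\le1$ we obtain

$$\|F(x+sd)\|\le(1-s)\|F\|+s\|F+Jd\|+\frac{sL}2\|d\|^2\le\|F\|-\frac{sD}{2\|F\|}.$$

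This proves the first assertion and shows that $\|F\|^2$ decreases by at least $D/2$.

By (6) and (9), the second term of $\psi$ increases by at most

$$8\sigma^2R\|d\|\le8\sigma RD/\|F\|\le16\theta D\le D/4.$$

Thus $\psi$ decreases by at least $D/4$. Finally, (7) and (9) give $D/4\ge\sigma^2\|F\|/(8\mu)\ge\sigma^4/\mu^2$. □

**Lemma 2.** *Let Assumption 1(a) and (6) hold, and let $d_k$ come from Step 3. Then $\|F\|\le\|F_k\|+\theta^2\tau$ on $[x_k,x_{k+1}]$, and (8) holds.*

*Proof.* Write $g(z)=F(x_k+zv)=\sum_jg_jz^j$. For $|z|\le\Delta$,

$$\|g(z)-F_k\|\le\sigma\Delta+\tfrac12L\Delta^2\le\tfrac32\sigma\Delta\le\theta^2\tau, \tag{10}$$

which gives the first assertion.

We have $\|g''\|\le L$ on $|z|\le R/2$, so $\|g_j\|\le L(2/R)^{j-2}/(j(j-1))$ for $j\ge2$. Let $\operatorname{av}$ denote the average over $z\in\{\pm\Delta,\pm i\Delta\}$. Only powers divisible by four survive averaging. Since $2\Delta/R\le1/2$,

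$$\|\operatorname{av}g-F_k\|\le\sum_{j\ge1}\|g_{4j}\|\Delta^{4j}\le\frac{16L\Delta^4}{45R^2}.$$

Expanding the square and using (7) and (10), we find

$$\operatorname{av}\|g\|^2\le\|F_k\|^2+\left(\frac{32}{45}+\frac94\right)\sigma^2\Delta^2\le\|F_k\|^2+3\sigma^2\Delta^2.$$

On the other hand, $\operatorname{av}\|x_k+zv-x_0\|^2=\|x_k-x_0\|^2+\Delta^2$. The average of $\psi$ is therefore at most $\psi(x_k)-\sigma^2\Delta^2$, and the best of the four points satisfies (8). □

**Theorem 1.** *Under Assumption 1, all iterates of Algorithm 1 lie in $\mathcal L$. If $0<\varepsilon<\|F_0\|$, the algorithm reaches $\|F_k\|\le\varepsilon$ in at most*

$$\frac{64^4}{\kappa^2}\left(\frac43\left(\frac{LR^2}{\varepsilon}\right)^2+5\left\lceil\log_2\frac{\|F_0\|}{\varepsilon}\right\rceil\right) \tag{11}$$

*iterations, whatever the dimension.*

*Proof.* A *stage* is a maximal run of iterations with the same $\tau$. We show by induction that $x_k\in\mathcal L$ and $\psi(x_k)\le\tau^2$. The second property is automatic at the start of a stage.

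The two properties give $\|F_k\|^2\le(1+4\theta^2)\tau^2$, so (6) holds. By Lemmas 1 and 2, $\psi$ decreases, and on $[x_k,x_{k+1}]$ we have

$$\|F\|\le(1+3\theta^2)\tau\le(1+\kappa)\|F_0\|. \tag{12}$$

The segment therefore lies in $\mathcal L$, which completes the induction.

At the start of each iteration, $\psi(x_k)\ge\tau^2/4-4\theta^2\tau^2>0$. By (8), a stage has at most

$$1+\frac{\tau^2\mu^2}{\sigma^4}\le\theta^{-4}\left(\left(\frac{LR^2}{\tau}\right)^2+5\right)$$

iterations. The values of $\tau$ exceed $\varepsilon$ and decrease by a factor of at least two between stages. Summation gives (11). □

*Remark 1.* Squareness was used only to pass from $J^*J\succeq\sigma^2I$ to $JJ^*\succeq\sigma^2I$. Hence Theorem 1 also holds in a complex Hilbert space, provided $J$ is $L$-Lipschitz on $B(x_0,3R/2)$ and every $J(x)$ is Fredholm of index zero. There $\sigma_{\min}(J)$ means $\inf_{\|v\|=1}\|Jv\|$.

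## 3. Local Convergence

The following standard estimate is also needed in Section 4.

**Lemma 3.** *Let $F(\bar x)=0$, let $J$ be $L$-Lipschitz on $[x,\bar x]$, and let $\sigma_{\min}(J(x))\ge a>0$. The LM step from $x$ with parameter $\lambda\ge0$ gives a point $x^+$ with*

$$\|x^+-\bar x\|\le\frac\lambda{a^2}\|x-\bar x\|+\frac L{2a}\|x-\bar x\|^2.$$

*Proof.* With $J=J(x)$,

$$x^+-\bar x=(J^*J+\lambda I)^{-1}\big[\lambda(x-\bar x)+J^*\big(J(x-\bar x)-F(x)\big)\big].$$

Here $J(x-\bar x)$ is a matrix–vector product. Now use $\|(J^*J+\lambda I)^{-1}\|\le a^{-2}$, $\|(J^*J+\lambda I)^{-1}J^*\|\le a^{-1}$ and Taylor's formula. □

**Theorem 2.** *Under Assumption 1, Algorithm 1 with $\varepsilon=0$ either stops at a root or converges to a root $\bar x$. If $\|F\|$ provides a local error bound at $\bar x$, the convergence is quadratic.*

*Proof.* Suppose the algorithm does not stop. Every stage is finite, so $\tau\to0$. By (12), $F$ tends to zero along the polygon joining the iterates, which lies in the compact set $\mathcal L$.

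Each root in $\mathcal L$ is an interior point of $\mathcal L$. These roots thus form a compact analytic subset of $\mathbb C^n$, and such a set is finite [23, Theorem 14.3.1]. The cluster set of the polygon is connected and consists of roots, so it is a single point $\bar x$.

Since $\bar x$ is isolated, a local error bound reads $\|F(x)\|\ge c\|x-\bar x\|$, and so $J(\bar x)$ is nonsingular. As $\sigma\to0$, eventually only Step 2 is used, with $\lambda_k=O(\|x_k-\bar x\|)$. Lemma 3 gives quadratic convergence. □

## 4. An Algorithm with Nearly Linear Dependence on the Dimension

In this section Assumption 1 holds, $\|F\|\le M$ on $B(x_0,2R)$, and $0<\varepsilon<\|F_0\|$. The algorithm moves on a complex curve along which the residual keeps a fixed complex direction. When the Jacobian becomes nearly singular, LM damping is built into the map itself. This increases the determinant, and a potential function records the gain.

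Put

$$G_0(x)=\frac{F(x_0+\frac32Rx)}{200M},\qquad t_0=\|G_0(0)\|,\qquad b=G_0(0)/t_0.$$

In these coordinates $\mathcal L$ becomes a set $\mathcal L_0\subset B(0,2/3)$. The parameters are

$$\alpha=\frac{c_0\kappa\varepsilon}{nM},\qquad \nu=\alpha^4,\qquad \eta=\alpha^{12},\qquad S=\log\frac1\eta,$$

$$N=\frac{10nS}\kappa,\qquad \beta=\frac{10^{-5}}S,\qquad p=\left\lceil\frac{8S}\beta\right\rceil,\qquad K=4\lceil S\rceil.$$

Here $c_0\le1/2000$ is a small absolute constant. Thus $n/\kappa\le1/\alpha$ and $\alpha\le\kappa t_0/10$. Below we use finitely many inequalities of the forms $S\ge C$ and $CS^j\alpha\le1$, with absolute $C$ and $j$. They all hold once $c_0$ is small enough.

Call $G$ *admissible* if $G-G_0$ is affine and both it and its derivative have norm at most $\alpha$ on $\|x\|\le7/6$. By Cauchy's estimates, an admissible map satisfies

$$\|G\|,\ \|G'\|,\ \|G''\|\le1\qquad\text{on }\|x\|\le7/6. \tag{13}$$

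Fix an admissible $G$, write $t(x)=b^*G(x)$, and define

$$\Gamma=\{x:\ \|x\|<1,\ \ G(x)=t(x)b,\ \ |t(x)|\,\sigma_{\min}(G'(x))>\eta\}.$$

On the closure $\overline\Gamma$, both $|t|$ and all singular values of $G'$ lie in $[\eta,1]$. There we set

$$W(x)=\eta\,\big(t(x)G'(x)\big)^{-1},\qquad y(x)=(x,W(x)),\qquad \|y\|=\max\{\|x\|,\|W\|\}.$$

A point of $\overline\Gamma$ belongs to $\Gamma$ exactly when $\|y\|<1$.

For $x\in\Gamma$, let $\rho(x)$ be the radius of the largest disk $|z|<\rho$ that carries a holomorphic map $\xi$ with values in $\Gamma$ such that

$$\xi(0)=x,\qquad t(\xi(z))=t(x)+z.$$

By the inverse function theorem, $\xi$ is unique and $\rho(x)>0$. Clearly $\rho(x)\le|t(x)|\le1$. We write $Y=y\circ\xi$, which is holomorphic.

We also need a form of Harnack's inequality. If $Z$ maps $|z|<r$ holomorphically into the closed unit ball of a normed space, then

$$1-\|Z(z)\|\ge\frac{r-|z|}{r+|z|}\,(1-\|Z(0)\|). \tag{14}$$

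To see this, apply the usual inequality to $1-\operatorname{Re}\ell(Z)$, where $\ell$ is a norming functional for $Z(z)$.

**Lemma 4.** *Let $x\in\Gamma$ and $\rho=\rho(x)$. Then $\xi$ extends to $|z|\le\rho$ with Lipschitz constant $1/\eta$. There is a point $z_*$ with $|z_*|=\rho$ and $\|Y(z_*)\|=1$, and*

$$\rho(\xi(z))\le|z-z_*|\qquad(|z|<\rho). \tag{15}$$

*If $\|y(x)\|\le8/9$, then $\rho\ge2\eta^3$.*

*Proof.* The identity $\xi'=G'(\xi)^{-1}b$ gives the Lipschitz bound and the extension. If all boundary values belonged to $\Gamma$, local inverses of $G$ would extend $\xi$ to a larger disk. Hence $z_*$ exists.

If (15) failed, the corresponding map centered at $\xi(z)$ would agree with $\xi$ on the intersection of the two disks. Continuity would then give $\xi(z_*)\in\Gamma$, a contradiction.

Finally, let $\|y(x)\|\le8/9$. Between $0$ and $z_*$, either $\|\xi\|$ grows by at least $1/9$, or $|t|\sigma_{\min}(G')$ falls by at least $\eta/8$. Both functions are $(2/\eta)$-Lipschitz in $z$. Thus $\rho\ge\eta^2/16\ge2\eta^3$. □

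The next lemma recovers $\xi$ and $\rho$ from a few LM steps.

**Lemma 5.** *Let $x\in\Gamma$ with $\|y(x)\|\le8/9$, and put $\rho=\rho(x)$. Suppose we are given $t=t(x)$ and a point $\hat x$ with $\|\hat x-x\|\le\eta^3$. With $O(S^2\log S)$ evaluations one can compute a polynomial $P$ and a number $\hat\rho$ such that*

$$\|P(z)-Y(z)\|\le\eta^7\quad(|z|\le(1-\beta)\rho),\qquad |\log(\hat\rho/\rho)|\le3\beta. \tag{16}$$

*Proof.* *Construction of $P$.* Take $p+1$ equally spaced nodes $\zeta_l$ on $|z|=\eta^7$. For each node, apply the LM method to $G(\cdot)-(t+\zeta_l)b$, starting at $\hat x$ and with $\lambda$ equal to the residual norm.

The initial distance to $\xi(\zeta_l)$ is at most $\eta^3+\eta^6\le\eta^2/10$. By (13) and Lemma 3 with $a=\eta/2$, an error $\delta\le\eta^2/10$ is followed by an error of at most $5\delta^2/\eta^2$. After $O(\log(pS))=O(\log S)$ steps the error is at most $\eta^{7p+11}$. Inverting $(t+\zeta_l)G'$ at the computed point gives $Y(\zeta_l)$ within $2\eta^{7p+10}$. Let $P$ be the polynomial of degree at most $p$ that interpolates these approximate values.

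Write $Y=\sum_jA_jz^j$, and let $T$ be its Taylor polynomial of degree $p$. Cauchy's estimate gives $\|A_j\|\le\rho^{-j}\le\eta^{-3j}$. By the discrete Fourier formula, the $j$th coefficient of $P-T$ has norm at most

$$2\eta^{10}+\sum_{l\ge1}\|A_{j+l(p+1)}\|\,\eta^{7l(p+1)}\le2\eta^{10}+2\eta^{p+4}.$$

Hence

$$\|P-T\|\le\eta^8\qquad\text{on }|z|\le1. \tag{17}$$

On $|z|\le(1-\beta)\rho$ we have $\|Y-T\|\le(1-\beta)^{p+1}/\beta\le\eta^8/\beta$. This proves the first part of (16). Together with (14), it gives

$$\|P(z)\|\le1-\beta/18+\eta^7\le1-\beta/20\qquad(|z|\le(1-\beta)\rho). \tag{18}$$

*A converse.* We claim that

$$r\le1\ \text{ and }\ \|T\|\le1\text{ on }|z|\le r\quad\Longrightarrow\quad\rho\ge(1-\beta)r. \tag{19}$$

Suppose instead that $\rho<(1-\beta)r$, and write $T=(X,Z)$. The functions

$$G(X(z))-(t+z)b,\qquad (t+z)G'(X(z))Z(z)-\eta I$$

are bounded by $3$ on $|z|\le r$ and vanish to order at least $p+1$ at zero. By Schwarz's lemma, they are bounded by $3\eta^8$ on $|z|\le\rho$.

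On this disk, $\delta(z)=\|X(z)-\xi(z)\|$ therefore satisfies $\eta\delta-\delta^2/2\le3\eta^8$. The value $\delta=\eta$ is impossible, and $\delta(0)=0$. By continuity $\delta<\eta$ throughout, and so $\delta\le6\eta^7$. It follows that

$$\|(t+z)G'(\xi)Z-\eta I\|\le9\eta^7,\qquad \|Z-W(\xi)\|\le9\eta^6.$$

Applying (14) to $T$ now gives $\|Y(z_*)\|\le1-\beta/18+9\eta^6<1$. This contradicts Lemma 4 and proves (19).

*Construction of $\hat\rho$.* Let $\hat\rho$ be the first of the radii $(1-\beta)^j$, $j=0,1,\dots$, for which $\|P\|\le1-\beta/20$ at $\lceil200p/\beta\rceil$ equally spaced points of the circle. This search needs no evaluations. By (18), $\hat\rho\ge(1-\beta)^2\rho$.

By Bernstein's inequality, the angular derivative of $P$ on a circle is bounded by $p$ times the maximum of $\|P\|$ there. Hence on $|z|\le\hat\rho$,

$$\|P\|\le\frac{1-\beta/20}{1-\beta/60}\le1-\frac\beta{30}.$$

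Now (17) and (19) give $\hat\rho\le\rho/(1-\beta)$, which completes (16). □

On $\Gamma$ we use the potential

$$\Phi(x)=N\log|t(x)|-\log|\det G'(x)|-\frac{s(x)^2}{20S},\qquad s(x)=\log\frac2{\rho(x)}. \tag{20}$$

If $\|y(x)\|\le8/9$, Lemma 4 gives $\log2\le s(x)\le3S$. The last term of (20) then lies in $[-S/2,0]$, and

$$N\log|t(x)|-S/2\le\Phi(x)\le N\log|t(x)|+nS. \tag{21}$$

**Lemma 6.** *Let $x\in\Gamma$ with $\|y(x)\|\le2/3$, and let $\rho(x)/4\le r\le\rho(x)/2$. Put $z_l=re^{2\pi il/K}$ for $0\le l<K$. Then $\|Y(z_l)\|\le8/9$ for all $l$, and*

$$\frac1K\sum_l\Phi(\xi(z_l))\le\Phi(x)-\frac1{4000S}.$$

*Proof.* The first assertion follows from (14).

Along $\xi$, the first two terms of (20) form a harmonic function bounded in absolute value by $(N+n)S$. Averaging over the $z_l$ keeps only the Fourier modes divisible by $K$. Since $2^{-K}\le\eta^2$, this average differs from the central value by at most $3(N+n)S2^{-K}\le\eta$.

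For the third term, put $g(z)=-\log|1-z/z_*|$. By (15),

$$s(\xi(z_l))\ge s(x)+g(z_l)\ge0.$$

The average of $g(z_l)$ equals $-K^{-1}\log|1-(r/z_*)^K|$, which is at least $-\eta^2$.

The points split into quadruples $\{\pm z,\pm iz\}$. Each quadruple contains a point with $\operatorname{Re}(z/z_*)\le-1/(4\sqrt2)$, and at that point $g^2\ge1/40$. Therefore

$$\frac1K\sum_ls(\xi(z_l))^2\ge s(x)^2-6S\eta^2+\frac1{160}.$$

The average of $\Phi$ is thus at most $\Phi(x)-1/(3200S)+2\eta$, and the lemma follows. □

**Algorithm 2** (LM continuation with a potential).

*Input:* $x_0,M,R,\kappa,\varepsilon$. Set $G=G_0$, $\hat x=0$ and $t=t_0$.

*Step 1.* If $|t|\le\alpha$, return $x_0+\frac32R\hat x$.

*Step 2.* If $|t|\sigma_{\min}(G'(\hat x))<2\eta$, take a singular value decomposition $G'(\hat x)=U\Sigma V^*$ and replace $G(x)$ by

$$G(x)+U\big((\Sigma^2+\nu^2I)^{1/2}-\Sigma\big)V^*(x-\hat x)+tb-G(\hat x). \tag{22}$$

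*Step 3.* Compute $P$ and $\hat\rho$ from $(\hat x,t)$ by Lemma 5. For $0\le l<K$, put $z_l=\frac13\hat\rho e^{2\pi il/K}$ and let $\hat x_l$ be the first component of $P(z_l)$. Compute $\hat\rho_l$ from $(\hat x_l,t+z_l)$ by Lemma 5.

*Step 4.* Choose $l$ to minimize

$$N\log|t+z_l|-\log|\det G'(\hat x_l)|-\frac{\log^2(2/\hat\rho_l)}{20S}. \tag{23}$$

Replace $(\hat x,t)$ by $(\hat x_l,t+z_l)$ and return to Step 1.

At the point $\hat x$, the change (22) turns $G'^*G'$ into the LM matrix $G'^*G'+\nu^2I$.

**Theorem 3.** *Let Assumption 1 hold, let $\|F\|\le M$ on $B(x_0,2R)$, and let $0<\varepsilon<\|F_0\|$. Algorithm 2 returns a point of $\mathcal L$ with residual at most $\varepsilon$ after*

$$O\!\left(\frac n\kappa\log^7\frac{2nM}{\kappa\varepsilon}\right)$$

*evaluations.*

*Proof.* We show that the following statements hold at visit $k=0,1,\dots$ to Step 3.

(i) $G$ is admissible.

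(ii) There is $x\in\Gamma\cap\mathcal L_0$ with $t(x)=t$, $\|\hat x-x\|\le\eta^3$ and $\|y(x)\|\le2/3$.

(iii) $\Phi(x)\le N\log t_0+nS-k/(5000S)$.

After any use of (22), we have $G(\hat x)=tb$ and $\|W(\hat x)\|\le\eta/(\alpha\nu)<2/3$. So the statements hold for $k=0$ with $x=0$, whether or not (22) was used.

Assume they hold up to visit $k$. Since $|t|>\alpha$, (iii) and (21) give

$$k\le5000NS^2. \tag{24}$$

Each use of (22) changes $G$ and $G'$ by at most $3\nu$ on $\|x\|\le7/6$. Since $3\nu(5000NS^2+2)\le\alpha$, the map remains admissible after one more use.

By (16) and Lemma 6, all calls of Lemma 5 in Step 3 satisfy its hypotheses. The value (23) differs from $\Phi(\xi(z_l))$ by at most $2\beta$. Indeed, the determinant term contributes at most $2n\eta^2\le\beta$, and the radius term contributes at most $3\beta(6S+3\beta)/(20S)\le\beta$. For the selected index, the point $x^+=\xi(z_l)$ therefore satisfies

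$$\Phi(x^+)\le\Phi(x)-\frac1{4000S}+4\beta\le\Phi(x)-\frac1{5000S}.$$

By (iii) and (21), both $|t(x)|$ and $|t(x^+)|$ are at most $t_0e^{0.15\kappa}\le(1+\kappa/5)t_0$. Along the arc $\xi([0,z_l])$ and the segment $[x^+,\hat x_l]$ we thus have

$$\|G_0\|\le(1+\kappa/5)t_0+2\alpha\le(1+\kappa)t_0.$$

Hence $x^+$ and $\hat x_l$ belong to $\mathcal L_0\subset B(0,2/3)$. There are now three cases.

*The algorithm stops.* Then $\|G_0(\hat x_l)\|\le3\alpha$, so the returned residual is at most $600M\alpha\le\varepsilon$.

*It continues without using (22).* Then $|t(x^+)|\sigma_{\min}(G'(x^+))\ge2\eta-\eta^3$. Thus $\|W(x^+)\|\le2/3$, and (ii) and (iii) hold with $x^+$.

*It uses (22).* Then $\hat x_l$ lies on the new curve and satisfies (ii). No singular value at $\hat x_l$ decreases, and the smallest rises from below $2\eta/\alpha$ to at least $\nu$. The new potential at $\hat x_l$ therefore exceeds the old potential at $x^+$ by at most

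$$\beta-\log\frac{\alpha\nu}{2\eta}+\frac S2=\beta+\log2-\frac S{12}<0.$$

So (iii) holds with $\hat x_l$.

This completes the induction. By (24), there are $O(nS^3/\kappa)$ iterations. Each uses $O(KS^2\log S)=O(S^4)$ evaluations. □

## 5. Lower Bounds

We now consider arbitrary algorithms that access $F$ through evaluations and return a point of $B(x_0,2R)$. Randomized algorithms are assumed measurable. By scaling we take $x_0=0$, $R=1$ and $M=6$, so that $\varepsilon=6/h$.

Let $m$ be an integer with

$$2\le m\le(h/336)^2=(56\varepsilon)^{-2},\qquad 2m\le n. \tag{25}$$

For orthonormal vectors $v_1,\dots,v_m$, put $v_{m+1}=v_1$ and define

$$A(x,y)=\sum_{j=1}^m(v_j^*x)(v_j^*y)\,v_{j+1}.$$

For a complex bilinear map $Q$, write $\|Q\|=\sup_{\|x\|=\|y\|=1}\|Q(x,y)\|$. Our test systems are the quadratic maps

$$F(x)=4\varepsilon v_1+28\varepsilon(I-v_1v_1^*)x-A(x,x)+Q(x,x). \tag{26}$$

**Lemma 7.** *Let (25) hold and $\|Q\|\le\varepsilon/4$. Then (26) satisfies Assumption 1 for every $\kappa\in(0,1]$, with $M=6$ and $L=3$. Moreover, if $\|x\|<2$ and $\|F(x)\|\le\varepsilon$, then $|v_m^*x|^2\ge2\varepsilon$.*

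*Proof.* Since $\|A\|\le1$, the Jacobian is $3$-Lipschitz and $\|F\|\le4+61\varepsilon\le6$ on $B(0,2)$.

Let $\|x\|=1$, and put $w=\sum_{j\le m}|v_j^*x|^2$ and $u=28\varepsilon(I-v_1v_1^*)x-A(x,x)$. If $w\le3/4$, the component of $u$ orthogonal to all the $v_j$ has norm at least $14\varepsilon$. If $w>3/4$, then $\|A(x,x)\|\ge w/\sqrt m\ge42\varepsilon$, and again $\|u\|\ge14\varepsilon$. Thus $\|F(x)\|\ge9\varepsilon>2\|F(0)\|$ on the unit sphere, which gives Assumption 1(b).

The last assertion follows from $v_1^*F(x)=4\varepsilon-(v_m^*x)^2+v_1^*Q(x,x)$. □

**Theorem 4.** *Let (25) hold. Every deterministic algorithm using at most $m-2$ evaluations fails to reach residual $\varepsilon$ on some system (26) with $Q=0$.*

*Proof.* We may assume that there are exactly $m-2$ queries $q_1,\dots,q_{m-2}$, and we denote the output by $q_{m-1}$. Fix $v_1$. When $q_k$ is announced, choose a unit vector $v_{k+1}$ orthogonal to $v_1,\dots,v_k,q_1,\dots,q_k$. This is possible because $2k<n$.

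Then $v_j^*q_k=0$ for $k<j\le m$. So $F(q_k)$ and $J(q_k)$ depend only on $v_1,\dots,v_{k+1}$, and all answers are consistent with the final system. Since $v_m^*q_{m-1}=0$, Lemma 7 shows that the output has residual greater than $\varepsilon$. □

*Remark 2.* In this construction $J(0)^*F(0)=0$, so the stopping test of [6] is met at the starting point. Also, $v_1^*F(q_k)=4\varepsilon=\|F(0)\|$ for all $k<m$. Thus no deterministic method can guarantee any decrease of the residual within $m-2$ evaluations.

Random queries need not be orthogonal to the $v_j$, and a holomorphic map cannot conceal them by being locally constant. We conceal them with a small random $Q$ instead.

**Theorem 5.** *Let (25) hold, put $\zeta=\varepsilon/32$, and suppose that $n\ge20m(9/\zeta^2)^m/\varepsilon$. For every randomized algorithm using at most $m-2$ evaluations, there is a system (26) with $\|Q\|\le\varepsilon/4$ on which it reaches residual $\varepsilon$ with probability at most $1/5$.*

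*Proof.* Fix $v_1$, and let $v_2,\dots,v_m$ be a uniformly random orthonormal frame in its orthogonal complement. Independently, give $Q$ independent centered circular complex Gaussian entries of variance $\zeta^2/n$.

The unit sphere has a $1/6$-net with at most $13^{2n}$ points, and $\|Q\|$ is at most twice the maximum of $|w^*Q(x,y)|$ over triples from the net. Hence

$$\Pr(\|Q\|>8\zeta)\le13^{6n}e^{-16n}\le1/2. \tag{27}$$

Fix the random seed of the algorithm. Orthonormalize its queries and its output successively, adding a new direction whenever a point lies in the previous span. This gives orthonormal vectors $q_1,\dots,q_{m-1}$ whose span contains the output.

Put $\mathcal B=Q-A$, and let the $l$th answer reveal both matrices $\mathcal B(q_l,\cdot)$ and $\mathcal B(\cdot,q_l)$. These answers determine the original ones, so $q_k$ is a function of the first $k-1$ of them. Define

$$Z_k=\sum_{k<j\le m}|v_j^*q_k|^2,\qquad a_k=n\,\mathbb E Z_k.$$

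Fix $k<m$. Let $\mathbb P$ be the joint law of the frame and the first $k-1$ answers. Let $\mathbb P_k$ be the same law when $A$ is replaced by $A_k$, the sum of its terms with $j<k$.

Under $\mathbb P_k$, the vector $q_k$ depends only on $Q,v_1,\dots,v_k$. Given these, $Z_k$ is stochastically dominated by a $\mathrm{Beta}(m-k,n-m)$ variable. Its $j$th moment is therefore at most $m(m+1)\cdots(m+j-1)(2/n)^j$. Summing the exponential series gives

$$\mathbb E_{\mathbb P_k}e^{nZ_k/4}\le2^m. \tag{28}$$

Next we compare the two laws. Give the space of bilinear maps its Frobenius norm. The first $l$ answers amount to the orthogonal projection of $\mathcal B$ onto a subspace $H_l$ determined by $q_1,\dots,q_l$. Given the frame and the earlier answers, the projection onto $H_l\ominus H_{l-1}$ is Gaussian with covariance $(\zeta^2/n)I$ under both laws. The two means differ by the projection of $A-A_k$. The chain rule for relative entropy gives

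$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_k)=\frac n{\zeta^2}\,\mathbb E\big\|\Pi_{H_{k-1}}(A-A_k)\big\|_F^2\le\frac{2n}{\zeta^2}\,\mathbb E\sum_{l<k}\sum_{j=k}^m|v_j^*q_l|^2\le\frac2{\zeta^2}\sum_{l<k}a_l. \tag{29}$$

Apply the entropy inequality $\mathbb E_{\mathbb P}X\le\mathrm{KL}(\mathbb P\|\mathbb P_k)+\log\mathbb E_{\mathbb P_k}e^X$ with $X=nZ_k/4$. By (28) and (29),

$$a_k\le3m+\frac8{\zeta^2}\sum_{l<k}a_l,\qquad\text{and hence}\qquad\sum_{k<m}a_k\le m\left(\frac9{\zeta^2}\right)^m.$$

Suppose that $\|Q\|\le8\zeta=\varepsilon/4$ and the algorithm succeeds. The output has norm less than $2$, so Lemma 7 gives $\sum_{k<m}|v_m^*q_k|^2\ge\varepsilon/2$. By Markov's inequality, this has probability at most $2\sum_ka_k/(n\varepsilon)\le1/10$.

By (27), the probability of success conditional on $\|Q\|\le\varepsilon/4$ is at most $1/5$. Averaging over the seed yields a fixed system with the stated property. □

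Combining the upper and lower bounds gives the result announced in the introduction.

**Theorem 6.** *Fix $\kappa\in(0,1]$. Consider the systems that satisfy Assumption 1 and $\|F\|\le M$ on $B(x_0,2R)$. Let $n\ge4$ and $h=M/\varepsilon\ge500$.*

*(a) The deterministic evaluation complexity satisfies (3). In particular, it is $\Theta(h^2)$ when $n\ge h^2$.*

*(b) There is an absolute constant $C$ such that, for $n\ge\exp(Ch^2\log h)$, the randomized evaluation complexity with success probability $1/2$ is also $\Theta(h^2)$.*

*Algorithm 1 attains the order $h^2$ in both cases.*

*Proof.* Theorem 1 and (5) give the upper bound $O(h^2)$. If $n\le h^2$, Theorem 3 gives $O(n\log^7h)$. If $n>h^2$, the minimum on the right of (3) is $h^2$. For the lower bounds, apply Theorems 4 and 5 with $m=\min\{\lfloor n/2\rfloor,\lfloor(h/336)^2\rfloor\}\ge2$. □

The test systems have $LR^2=M/2$. Hence the order $(LR^2/\varepsilon)^2$ in (11) is sharp as well.

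## 6. Conclusion

For square holomorphic systems under Assumption 1, a small amount of nonmonotonicity turns the LM method into one that converges to a root. The resulting algorithm has the optimal dimension-free evaluation complexity and converges quadratically under a local error bound. In lower dimensions, a second algorithm matches the deterministic lower bound up to logarithmic factors.

These results concern exact arithmetic. The constants are large, and no numerical performance is claimed. The exact logarithmic factor in (3), the sharp dependence on $\kappa$, and the randomized complexity in moderate dimension remain open.
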